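# When Linear Structure Hurts: The Budget of LinearAPT up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

LinearAPT solves the fixed-budget thresholding linear bandit problem by inserting a ridge estimate into the sampling rule of APT. Its known guarantee asks for a budget about $d$ times larger than that of APT, which ignores the linear model. We ask whether this loss is real, and determine it up to logarithmic factors. With gaps $\Delta_i$ and precision $\epsilon$, let $H=\sum_i\Delta_i^{-2}$ and $G=\sum_i(\epsilon\Delta_i)^{-1}$. The worst-case budget of LinearAPT is $\min\{dH,\sqrt d\,G\}$ up to logarithms. The dimension penalty is therefore $\sqrt d$ when the gaps are comparable to the precision, and grows to $d$ as they spread out. The lower bounds hold on correctly specified Gaussian instances, where LinearAPT fails with probability at least $1-1/d$ while APT, given the same budget, fails with probability $e^{-\Omega(\sqrt d)}$. The upper bound rests on two inequalities for least squares that hold under any adaptive sampling rule.

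## 1 Introduction

In a thresholding bandit, a learner spends $T$ samples to decide which arms have mean above a threshold. The APT algorithm (Locatelli et al., 2016) needs a budget of order $H$, up to logarithms. When the means are linear in known $d$-dimensional features, it is natural to keep APT's sampling rule and replace each sample mean by a regression estimate. This is LinearAPT (Wu et al., 2024).

The guarantee for LinearAPT needs a budget of order $dH\log(T/\delta)$ to reach error $\delta$. Its authors attribute the factor $d$ to adaptivity, and their experiments show APT catching up as $d$ grows. However, the factor comes from a confidence bound that covers every possible sampling rule, whereas LinearAPT follows one particular rule. This leaves a basic question: **can using a correct linear model make APT worse, and by how much?**

We make three contributions.

- **A better guarantee.** A budget of order $\min\{dH,\sqrt d\,G\}$ suffices up to logarithms (Theorem 1). When $G$ is comparable to $H$, this improves the known bound by a factor $\sqrt d$.
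- **Matching lower bounds.** A factor $\sqrt d$ is lost already with $d+1$ unit vectors and $\theta=0$ (Theorem 2). Up to logarithms, every penalty between $\sqrt d$ and $d$ occurs at the value of $G/H$ that Theorem 1 predicts (Theorem 3).
- **Two tools for adaptive least squares.** The first bounds the total squared error over arms when each arm is taken at its own worst time (Lemma 1). The second replaces the dimension in the confidence width by the distance of the pull counts from a deterministic vector (Lemma 2).

## 2 Related Works

Table 1 compares the budgets. To our knowledge, no lower bound for LinearAPT and no guarantee sublinear in $d$ was known.

| Algorithm | Source | Sufficient budget | Necessary in the worst case |
|---|---|---|---|
| APT | Locatelli et al. (2016) | $H$ | $H$ |
| LinearAPT | Wu et al. (2024) | $dH$ | not studied |
| LinearAPT | This paper | $\min\{dH,\sqrt d\,G\}$ | $\min\{dH,\sqrt d\,G\}$ |

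*Table 1: Budgets for constant error probability, omitting logarithms and the initial pull of each arm.*

### 2.1 Thresholding Bandit Problems

LeJeune et al. (2020) combine an APT-type rule with a graph-regularized estimate. Degenne et al. (2020) and Ochoa Rivera and Tewari (2024) treat linear thresholding at fixed confidence. For the related best-arm problem, fixed-budget methods can be built from experimental design (Katz-Samuels et al., 2020) or by reduction to fixed confidence (Balagopalan et al., 2026). Our lower bounds concern LinearAPT and do not apply to such methods.

### 2.2 Least Squares under Adaptive Sampling

The bound of Abbasi-Yadkori et al. (2011) has squared radius of order $d\log T$. The refinement of Lattimore and Szepesvári (2017) remains linear in $d$. For arbitrary designs this dependence is unavoidable, even in a single direction (Khamaru et al., 2021; Lattimore, 2023; see also Chandak et al., 2026). The designs in those proofs are built for the purpose, so they do not decide what LinearAPT does.

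Better behavior is known when the design is asymptotically stable (Lai and Wei, 1982; Shen et al., 2026), or when only a few coordinates are chosen adaptively (Lin et al., 2023). Lemma 2 is a finite-sample statement in the spirit of stability. It allows all coordinates to be adaptive and some counts to be arbitrary.

### 2.3 Bias in Bandit Data

Adaptive sampling biases sample means (Nie et al., 2018; Shin et al., 2019). Hamidi and Bayati (2020) add up such biases along a diagonal direction to defeat linear Thompson sampling with a mismatched prior or noise model. We borrow their idea of adding up biases. Here the size of the bias is set by the algorithm's own progress, and we have to compute it.

## 3 Problem Definition

### 3.1 Linear Bandit

There are $K$ arms $x_1,\dots,x_K\in\mathbb R^d$ with means $\mu_i=\langle x_i,\theta\rangle$. We assume $\|x_i\|\le1$ and $\|\theta\|\le1$. Without loss of generality the arms span $\mathbb R^d$, so $d\le K$.

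In round $t$ the learner pulls arm $\phi(t)$ and sees $r_t=\mu_{\phi(t)}+\eta_t$, where $\eta_t$ is conditionally centered and 1-sub-Gaussian. We write $T_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds. The budget satisfies $T\ge\max\{K,2\}$.

### 3.2 Thresholding Bandit

Fix a threshold $\tau\in[-1,1]$ and a precision $\epsilon\in[0,1]$. The loss $\mathcal L(T)$ is one if the learner rejects an arm with $\mu_i\ge\tau+\epsilon$ or accepts an arm with $\mu_i<\tau-\epsilon$. Otherwise it is zero. The gaps $\Delta_i=|\mu_i-\tau|+\epsilon$ are assumed positive, and they are at most 3. Define

$$H=\sum_i\frac1{\Delta_i^2},\qquad G=\sum_i\frac1{\epsilon\Delta_i}.$$

Then $G\ge H$, and $G=\infty$ when $\epsilon=0$.

Throughout, $\delta\in(0,1/2]$ and $\Lambda=\log(T/\delta)$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

## 4 Algorithm

### 4.1 LinearAPT

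We analyze the algorithm of Wu et al. (2024) without modification. Let

$$V_t=I+\sum_iT_i(t)x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}r_sx_{\phi(s)},\qquad\hat\mu_i(t)=\langle x_i,\hat\theta_t\rangle,$$

$$\hat\Delta_i(t)=|\hat\mu_i(t)-\tau|+\epsilon,\qquad B_i(t)=\sqrt{T_i(t)}\,\hat\Delta_i(t).$$

> **LinearAPT.** Pull each arm once. For $t=K,\dots,T-1$, pull in round $t+1$ an arm minimizing the index $B_i(t)$. Accept the arms with $\hat\mu_i(T)\ge\tau$.

We measure progress by the *level* $\ell(t)$, and accuracy by normalized errors:

$$\ell(t)=\max_{K\le s\le t}\min_iB_i(s),\qquad z_i(t)=\sqrt{T_i(t)}\,|\hat\mu_i(t)-\mu_i|,\qquad Z_i=\max_{t\le T}z_i(t).$$

Three facts follow directly from the definitions, for $K\le t\le T$.

- **(F1)** There is a *record time* $s\in[K,t]$ with $\ell(s)=\ell(t)$ and $B_i(s)\ge\ell(t)$ for all $i$.
- **(F2)** If $T_i(t)\ge2$, the time $s'$ just before the last pull of arm $i$ satisfies $T_i(s')=T_i(t)-1$ and $B_i(s')\le\ell(s')\le\ell(t)$.
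- **(F3)** $|B_i(t)-\sqrt{T_i(t)}\,\Delta_i|\le z_i(t)$.

### 4.2 Theoretical Bound

Let $\xi_t=\sum_{s\le t}\eta_sx_{\phi(s)}$, so that $\hat\theta_t-\theta=V_t^{-1}(\xi_t-\theta)$. We use Theorem 1 of Abbasi-Yadkori et al. (2011), applied to the projections of the arms onto a fixed subspace $F$. It states that, with probability at least $1-\delta$,

$$\langle u,\xi_t\rangle^2\le\|u\|_{V_t}^2\big(\dim F\cdot\log(1+T)+2\log(1/\delta)\big)\quad\text{for all }u\in F,\ t\le T.\tag{1}$$

Taking $F=\mathbb R^d$ gives

$$\|\hat\theta_t-\theta\|_{V_t}\le\beta:=1+\sqrt{d\log(1+T)+2\log(1/\delta)}.\tag{2}$$

Inequality (2) implies $\sum_iz_i(t)^2\le\beta^2$ at each time. Our first lemma moves the maximum over time inside the sum.

**Lemma 1.** *Under any sampling rule, $\sum_iZ_i^2\le Cd\Lambda^3$ with probability at least $1-\delta$.*

*Proof.* See Appendix B.

**Lemma 2.** *Fix $x\in\mathbb R^d$ and positive numbers $m_1,\dots,m_K$. Let $\rho_t$ be the sum of the $d$ largest of the numbers $\min\{1,(T_j(t)/m_j-1)^2\}$, $j\le K$. Under any sampling rule, with probability at least $1-\delta$,*

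$$|\langle x,\hat\theta_t-\theta\rangle|\le C\|x\|_{V_t^{-1}}\sqrt{\Lambda(1+\rho_t)}\quad\text{for all }t\le T.$$

*Proof.* See Appendix C.

Since $\rho_t\le d$, Lemma 2 never gives more than the usual width $\sqrt{d\Lambda}$, up to a constant. For LinearAPT, Lemma 1 shows that $\rho_t$ shrinks as the level rises.

**Lemma 3.** *Under LinearAPT, with probability at least $1-\delta$,*

$$z_i(t)\le C\Big(\sqrt\Lambda+\frac{\sqrt d\,\Lambda^2}{1+\ell(t)}\Big)\quad\text{for all }i\text{ and }K\le t\le T.$$

*Proof.* See Appendix D.

**Theorem 1.** *LinearAPT satisfies $\mathbb E[\mathcal L(T)]\le\delta$ whenever*

$$T\ge K+C\min\Big\{H\big(d\log T+\log(1/\delta)\big),\ \sqrt d\,G\log^2(T/\delta)\Big\}.$$

*Proof.* See Appendix A.

### 4.3 Analysis

The first term in the minimum is the standard argument run with (2). The second is new. It applies well beyond equal gaps. For example, if the means are evenly spaced in $[-1,1]$, $\tau=0$ and $\epsilon\ge1/K$, then $H\asymp K/\epsilon$ and $G\asymp H\log(2/\epsilon)$. The dimension penalty is then at most $\sqrt d$ up to logarithms.

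Here is the intuition for the exponent. Errors toward the threshold attract further pulls and are averaged away, while errors away from it are kept. At level $\ell$, this biases each arm by about $1/\ell$ standard errors. Regression can add up $d$ such biases to $\sqrt d/\ell$ standard errors. The gap of an arm is about $\ell$ standard errors, so the bias dominates until $\ell^2\approx\sqrt d$.

The bias can also hold an arm's estimate at the threshold. That arm then has index only $\epsilon\sqrt{T_i}$, and it absorbs pulls without raising the level. This is why $G$ appears.

## 5 Hard Instances

### 5.1 Setup

All instances below satisfy the assumptions of Section 3, follow the linear model exactly, and have independent $N(0,1)$ noise. The statements hold for all $d$ larger than an absolute constant.

### 5.2 Baseline

For $T\ge2K$, Theorem 2 of Locatelli et al. (2016) bounds the expected loss of APT by

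$$\exp\Big(-\frac{T}{64H}+2\log\big((\log T+1)K\big)\Big).$$

This is $e^{-\Omega(\sqrt d)}$ at each of the budgets in Theorems 2 and 3.

### 5.3 Results

**Theorem 2.** *Take the arms $e_1,\dots,e_d$ and $x_0=-d^{-1/2}\sum_je_j$, with $\theta=0$, $\tau=-1/3$ and $\epsilon=1/6$. Then $G=3H$. At the budget $T=\lfloor\sqrt d\,H/4\rfloor$, LinearAPT has $\mathbb E[\mathcal L(T)]\ge1-1/d$.*

*Proof.* See Appendix F.

Since $\theta=0$, shrinkage toward zero cannot explain this failure. The error comes from the sampling rule.

**Theorem 3.** *For every $\kappa\in[2,\sqrt d/\log^6d]$ there is an instance in $\mathbb R^d$ with $K\le2d^3$ and $\kappa\le G/H\le2\kappa$, and a budget $T$ with $\sqrt d\,G/2000\le T\le d^{11}$, at which LinearAPT has $\mathbb E[\mathcal L(T)]\ge1-1/d$.*

*Proof.* See Appendix G.

To summarize, let $R(d,k)$ be the infimum of all $R$ with the following property: LinearAPT has expected loss at most $1/4$ on every $d$-dimensional instance with $G\le kH$, at every budget with $K+RH\le T\le d^{11}$. The cap on $T$ serves only to express the logarithms in terms of $d$.

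**Corollary 1.** *For every $k\ge4$,*

$$c\min\Big\{k\sqrt d,\ \frac d{\log^6d}\Big\}\ \le\ R(d,k)\ \le\ C\min\big\{k\sqrt d\log^2d,\ d\log d\big\}.$$

*Proof.* The upper bound is Theorem 1 with $\delta=1/4$. For the lower bound, apply Theorem 3 with $\kappa=\min\{k/2,\sqrt d/\log^6d\}$. In its construction $K\le T/2$. ∎

## 6 Conclusion

The factor $d$ in the original guarantee for LinearAPT is necessary up to logarithms, but only when $G/H$ reaches about $\sqrt d$. Below that point the worst-case budget is $\sqrt d\,G$. Throughout this range, a correct linear model can make the algorithm polynomially worse than APT.

The logarithmic factors are not matched. The lower bounds are asymptotic in $d$ and use $\epsilon>0$. Theorem 3, unlike Theorem 2, relies on the ridge penalty and on arms of very different lengths. It would be interesting to know whether the full factor $d$ can occur with unit-length arms.

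## A Proof of Theorem 1

If $|\hat\mu_i(T)-\mu_i|<\Delta_i/2$ for every $i$, the loss is zero. Indeed, every arm that must be classified has $|\mu_i-\tau|\ge\epsilon$, and hence $\Delta_i/2\le|\mu_i-\tau|$.

**Step 1: The first term.** On the event (2), all $z_i(t)\le\beta$. If $\ell(T)\le3\beta$, then (F2) and (F3) give $T_i(T)-1\le16\beta^2/\Delta_i^2$, so $T\le K+16\beta^2H$. A larger budget therefore forces $\ell(T)>3\beta$. Then (F1) and (F3) give $\sqrt{T_i(T)}\Delta_i>2\beta$, so every error is below $\Delta_i/2$.

**Step 2: The level rises.** For the second term, assume $\epsilon>0$ and work on the event of Lemma 3. Choose $Q=C'\sqrt d\Lambda^2$ so that

$$z_i(t)\le\sqrt Q+\frac Q{1+\ell(t)}.$$

Suppose $\ell(T)\le6\sqrt Q$. Take an arm with $n=T_i(T)-1\ge1$, and let $s'$ be as in (F2). Since $\ell(s')\ge B_i(s')\ge\epsilon\sqrt n$,

$$\sqrt n\,\Delta_i\le B_i(s')+z_i(s')\le7\sqrt Q+\frac Q{\epsilon\sqrt n}.$$

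One of the two terms on the right is at least half of the left side. Hence $n\le196Q/\Delta_i^2+2Q/(\epsilon\Delta_i)$. Summing over arms gives $T\le K+198QG$. A larger budget therefore forces $\ell(T)>6\sqrt Q$.

**Step 3: Conclusion.** At the record time $s$ of (F1), and also at time $T$, we now have $z_i\le2\sqrt Q$. By (F3), $\sqrt{T_i(T)}\Delta_i\ge\sqrt{T_i(s)}\Delta_i>4\sqrt Q$. Every final error is below $\Delta_i/2$. ∎

## B Proof of Lemma 1

Write

$$u_t=V_t^{-1}x_{\phi(t)},\qquad h_t=\langle x_{\phi(t)},u_t\rangle\le\tfrac12,\qquad y_t=\langle x_{\phi(t)},\hat\theta_{t-1}-\theta\rangle.$$

These quantities are known before $\eta_t$ is drawn, and $\hat\theta_t-\hat\theta_{t-1}=u_t(\eta_t-y_t)$. The rank-one update formulas give $\det V_{t-1}=(1-h_t)\det V_t$ and $V_{t-1}^{-1}-V_t^{-1}=u_tu_t^\top/(1-h_t)$. Consequently,

$$\sum_{t\le T}h_t\le d\log(1+T),\qquad\sum_{s>t}u_su_s^\top\preceq V_t^{-1}.\tag{3}$$

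**Step 1: Prediction errors.** Let $E_t=\|\hat\theta_t-\theta\|_{V_t}^2$. Expanding the update gives the classical recursion

$$E_t-E_{t-1}=h_t\eta_t^2+2(1-h_t)y_t\eta_t-(1-h_t)y_t^2.$$

Sub-Gaussianity gives $\mathbb E[e^{h_t\eta_t^2/2}\mid\text{past}]\le(1-h_t)^{-1/2}\le e^{h_t}$. It also gives $\mathbb E[e^{a\eta_t-a^2/2}\mid\text{past}]\le1$, which we use with $a=(1-h_t)y_t/2$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta/3$,

$$\sum_th_t\eta_t^2\le2\sum_th_t+2\log\frac3\delta,\qquad2\sum_t(1-h_t)y_t\eta_t\le\frac12\sum_t(1-h_t)^2y_t^2+4\log\frac3\delta.$$

Since $E_0\le1$, summing the recursion yields

$$E_T+\frac14\sum_ty_t^2\lesssim d\Lambda.\tag{4}$$

**Step 2: Decomposition from the final time.** For every $i$ and $t$,

$$\hat\mu_i(t)-\mu_i=(\hat\mu_i(T)-\mu_i)-\underbrace{\sum_{s>t}\langle x_i,u_s\rangle\eta_s}_{N_i(t)}+\underbrace{\sum_{s>t}\langle x_i,u_s\rangle y_s}_{D_i(t)},$$

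where the sums end at $T$. We bound $\sum_i\max_tT_i(t)(\cdot)^2$ for each of the three terms. For the first it is at most $E_T$.

**Step 3: The noise term.** Condition on the first $t$ rounds. By (3), $N_i(t)$ is sub-Gaussian with variance proxy $\|x_i\|_{V_t^{-1}}^2$. A union bound gives $N_i(t)^2\lesssim\Lambda\|x_i\|^2_{V_t^{-1}}$ for all $i,t$, with probability at least $1-\delta/3$. Since $V_t$ increases,

$$T_i(t)\|x_i\|_{V_t^{-1}}^2\le\sum_{s\le T:\,\phi(s)=i}h_s.$$

By (3), this term contributes $O(d\Lambda^2)$.

**Step 4: The drift term.** We use the dyadic argument of Rademacher and Menshov. Let $\mathcal I$ consist of the intervals $(T-(k+1)2^a,\,T-k2^a]$ contained in $(0,T]$, for integers $k,a\ge0$. Put $L=1+\log_2T$. Each $(t,T]$ is a disjoint union of at most $L$ members of $\mathcal I$, and each round lies in at most $L$ members.

For $J\in\mathcal I$ with left endpoint $t_J$, let $Y_J=\sum_{s\in J}u_sy_s$. By (3), $\|Y_J\|^2_{V_{t_J}}\le\sum_{s\in J}y_s^2$. The intervals that make up $(t,T]$ have $t_J\ge t$, so

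$$\max_tT_i(t)D_i(t)^2\le L\sum_{J\in\mathcal I}T_i(t_J)\langle x_i,Y_J\rangle^2.$$

Summing over $i$ gives at most $L\sum_J\|Y_J\|_{V_{t_J}}^2\le L^2\sum_sy_s^2$. By (4), this is $O(d\Lambda^3)$. ∎

## C Proof of Lemma 2

**Step 1: A family of reference matrices.** Choose $U\subseteq[K]$ and values $w_j\in\{0,\dots,T\}$ for $j\in U$. Put $w_j=m_j$ for $j\notin U$, and let $W=I+\sum_jw_jx_jx_j^\top$.

For every such choice and every $A\subseteq[K]$, apply (1) to

$$F=W^{-1}\operatorname{span}\big(\{x\}\cup\{x_j:j\in A\}\big)$$

with failure probability $(\delta/4)(1+T)^{-3|U|-2|A|}$. Also apply (1) to $\mathbb R^d$ with failure probability $\delta/4$. There are at most $(1+T)^{2|U|+|A|}$ choices with given sizes, so the failure probabilities sum to at most $\delta$. Outside these failures, for all choices, all $u\in F$ and all $t\le T$,

$$\langle u,\xi_t\rangle^2\lesssim\Lambda\|u\|_{V_t}^2\big(1+|U|+\min\{|A|,d\}\big).\tag{5}$$

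**Step 2: Choosing the reference.** Fix $t$ and drop it from the notation. Let $U=\{j:|T_j/m_j-1|>1/2\}$, with $w_j=T_j$ on $U$.

If $|U|\ge d$, then $\rho\ge d/4$ and the bound for $\mathbb R^d$ proves the lemma. Otherwise $|U|\le4\rho$. Put $a_j=1-T_j/m_j$ outside $U$ and $a_j=0$ on $U$. Then

$$W-V=\sum_ja_jw_jx_jx_j^\top,\qquad \tfrac12W\preceq V\preceq\tfrac32W.$$

Let $y=V^{-1}x$ and $g_j=\sqrt{w_j}\langle W^{-1}x_j,\xi\rangle$. Since $Wy=x+(W-V)y$,

$$\langle y,\xi\rangle=\langle W^{-1}x,\xi\rangle+\sum_ja_j\sqrt{w_j}\langle x_j,y\rangle g_j.\tag{6}$$

By (5) with $A=\emptyset$, the first term is $O(\|x\|_{V^{-1}}\sqrt{\Lambda(1+\rho)})$. By Cauchy–Schwarz, the second is at most $\|y\|_W(\sum_ja_j^2g_j^2)^{1/2}$ in absolute value, and $\|y\|_W\le\sqrt2\|x\|_{V^{-1}}$.

**Step 3: Bounding the correction.** For any set $A$, take $u=W^{-1}\sum_{j\in A}g_j\sqrt{w_j}x_j$. Then $\langle u,\xi\rangle=\sum_{j\in A}g_j^2$. Also $\|u\|_W^2\le\sum_{j\in A}g_j^2$, because $\sum_jw_jx_jx_j^\top\preceq W$. Hence (5) gives

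$$\sum_{j\in A}g_j^2\lesssim\Lambda\big(1+\rho+\min\{|A|,d\}\big).$$

Apply this to $A_\lambda=\{j:a_j^2>\lambda\}$ and integrate over $\lambda\in(0,1)$. The integral of $\min\{|A_\lambda|,d\}$ is the sum of the $d$ largest $a_j^2$, which is at most $\rho$. Thus $\sum_ja_j^2g_j^2\lesssim\Lambda(1+\rho)$.

Finally, $\langle x,\hat\theta-\theta\rangle=\langle y,\xi\rangle-\langle y,\theta\rangle$ and $|\langle y,\theta\rangle|\le\|x\|_{V^{-1}}$. Together with (6), this proves the lemma. ∎

## D Proof of Lemma 3

Facts (F1)–(F3) give

$$\big|\sqrt{T_j(t)}\Delta_j-\ell(t)\big|\le Z_j+3.\tag{7}$$

Apply Lemma 1 with failure probability $\delta/2$. For each arm $i$ and each integer $q\ge1$, apply Lemma 2 to $x_i$ and $m_j=q^2/\Delta_j^2$, with failure probability $\delta/(4Kq^2)$. The total failure probability is at most $\delta$.

Given $t$, take $q=\lfloor\ell(t)\rfloor+1$. By (7) and Lemma 1, $q\lesssim\sqrt{T\Lambda^3}$, so the logarithm in Lemma 2 is still $O(\Lambda)$. Again by (7),

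$$\big|\sqrt{T_j(t)/m_j}-1\big|\le(Z_j+4)/q.$$

Since $\min\{1,|a^2-1|\}\le3|a-1|$ for $a\ge0$,

$$\rho_t\lesssim\frac{d+\sum_jZ_j^2}{q^2}\lesssim\frac{d\Lambda^3}{(1+\ell(t))^2}.$$

The claim follows because $V_t\succeq T_i(t)x_ix_i^\top$ implies $\sqrt{T_i(t)}\|x_i\|_{V_t^{-1}}\le1$. ∎

## E The Selection Bias

Both lower bounds use *base arms* $1,\dots,D$, where $D\in\{d-1,d\}$. In both, $K\le2d^3$ and $d\le T\le d^{11}$. From here on, $o(\cdot)$ refers to $d\to\infty$ and is uniform in all other quantities.

Draw the noise of each arm in advance, and let $S_i(n)$ be the sum of its first $n$ values. Put $\omega_0=8\sqrt{\log d}$. Let $\mathcal E$ be the event that the following hold.

- **(E1)** $|S_i(n')-S_i(n)|\le\omega_0\sqrt{n'-n}$ for all arms and all $0\le n<n'\le T$.
- **(E2)** $|D^{-1}\sum_{j\le D}S_j(n)^2-n|\le nd^{-1/4}$ for all $n\le d$.
- **(E3)** $|\sum_{j\le D}S_j(T_j(t))|\le\omega_0(\sum_{j\le D}T_j(t))^{1/2}$ for all $t\le T$.

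Gaussian and chi-square tail bounds give (E1) and (E2). For (E3), use the martingale formed by the noise of the base-arm pulls, stopped after each fixed number of such pulls. A union bound gives $\mathbb P(\mathcal E)\ge1-1/(2d)$.

For a parameter $p\ge1$, define

$$\bar n(t)=4\ell(t)^2,\qquad M(t)=\frac1D\sum_{j\le D}\frac{S_j(T_j(t))}{T_j(t)+p}.$$

**Lemma 4.** *Fix $t\in[K,T]$ and $\omega\ge\omega_0$. Write $\bar n=\bar n(t)$ and $P=\bar n+p$, and suppose $\omega^{11}\le P\le d^{2/3}$. On $\mathcal E$ the following hold.*

*(a) Suppose $\sqrt{T_j(s)}\,|\hat\Delta_j(s)-\frac12|=O(\omega)$ for all $j\le D$ and $K\le s\le t$. Then $T_j(t)=\bar n+O(\omega\sqrt P)$ and $M(t)=O(\omega^2/P)$.*

*(b) Suppose also that, for all such $j,s$ with $T_j(s)+p\ge P/2$,*

$$\hat\Delta_j(s)=\frac12+\frac{S_j(T_j(s))}{T_j(s)+p}+O(\omega^2/P).$$

*Then $M(t)=4\bar n^2/P^3+o(1/P)$.*

*Proof.* Write $n_j=T_j(t)$.

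(a) Facts (F1) and (F2) give $\sqrt{n_j}=\sqrt{\bar n}+O(\omega)$, so $n_j=\bar n+O(\omega\sqrt P)$. Split

$$M(t)=\frac1{DP}\sum_jS_j(n_j)+\frac1D\sum_jS_j(n_j)\Big(\frac1{n_j+p}-\frac1P\Big).\tag{8}$$

By (E3), the first term is $O(\omega/\sqrt{DP})$. This is $o(1/P)$ because $\omega\sqrt P\le d^{13/33}$. By (E1), the second term is $O(\omega^2/P)$.

(b) Let $\sigma_j=S_j(\lceil\bar n\rceil)=O(\omega\sqrt P)$ and $\nu=\omega^{3/2}P^{1/4}\ge\omega^2$. At the record time of (F1), arm $j$ has count $\bar n+O(\omega\sqrt P)$, by (a) applied at that time. The same holds at the time $s'$ of (F2). By (E1), at time $t$ and at both of these times its noise sum is $\sigma_j+O(\nu)$. Hence, at both times,

$$2\hat\Delta_j=1+2\sigma_j/P+O(\nu/P).$$

Facts (F1) and (F2) now give

$$n_j\big(1+2\sigma_j/P+O(\nu/P)\big)^2\ \ge\ \bar n\ \ge\ (n_j-1)\big(1+2\sigma_j/P+O(\nu/P)\big)^2,$$

where the second inequality is trivial if $n_j=1$. Therefore $n_j=\bar n-4\bar n\sigma_j/P+O(\nu)$, and

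$$\frac1{n_j+p}-\frac1P=\frac{4\bar n\sigma_j}{P^3}+O(\nu/P^2).$$

The second term of (8) is thus

$$\frac{4\bar n}{P^3}\cdot\frac1D\sum_j\sigma_j^2+O(\omega^{5/2}P^{-5/4}).$$

The remainder is $o(1/P)$ because $P\ge\omega^{11}$. By (E2), $D^{-1}\sum_j\sigma_j^2=\bar n+o(P)$. ∎

## F Proof of Theorem 2

Every gap is $1/2$, so $H=4(d+1)$, $G=3H$ and $T=\lfloor\sqrt d(d+1)\rfloor$. The base arms are $e_1,\dots,e_d$, and we take $p=1$ and $\omega=\log^3d$. Work on $\mathcal E$ and on the event of Lemma 3 with $\delta=1/(2d)$. Together these have probability at least $1-1/d$.

At any time $t\ge K$, abbreviate $n_i=T_i(t)$ and $S_i=S_i(n_i)$. The normal equations are

$$(n_j+1)\hat\mu_j=S_j+\Phi,\qquad\Phi=d^{-1/2}(n_0\hat\mu_0-S_0).\tag{9}$$

**Step 1: The coupling is small.** Since $\hat\Delta_0\ge1/6$, (F2) gives

$$n_0\le1+36\ell^2=1+9\bar n.\tag{10}$$

Some arm has at most $\sqrt d$ pulls. Applying (F1), (F3) and Lemma 3 to that arm gives $\ell\lesssim\sqrt d\log^2d$. Lemma 3, (10) and (E1) then give

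$$n_0|\hat\mu_0|+|S_0|\lesssim(1+\ell)\sqrt{\log d}+\sqrt d\log^2d\lesssim\sqrt d\log^{5/2}d.$$

Thus $\Phi=O(\omega)$ at all times $t\ge K$.

**Step 2: The bias.** By (9), $\sqrt{n_j}|\hat\mu_j|=O(\omega)$ for each base arm, which gives the hypothesis of Lemma 4(a). By (F1) and (F2), $\sqrt{T_j(T)}=\sqrt{\bar n(T)}+O(\omega)$. Summing the counts and using (10) yields $\bar n(T)=(1+o(1))\sqrt d$. So $P=\bar n(T)+1$ lies in the range required by Lemma 4.

Whenever $n_j+1\ge P/2$, (9) gives $\hat\mu_j=S_j/(n_j+1)+O(\omega/P)=o(1)$. In that case $\hat\Delta_j=\frac12+\hat\mu_j$, so Lemma 4(b) applies:

$$M(T)=(4+o(1))/\sqrt d.$$

**Step 3: Conclusion.** At time $T$, let $v=d^{-1}\sum_{j=1}^d(n_j+1)^{-1}=(1+o(1))/\bar n$. Substituting (9) into $\hat\mu_0=-d^{-1/2}\sum_j\hat\mu_j$ gives

$$\hat\mu_0=\frac{-\sqrt d\,M+vS_0}{1+n_0v}.$$

By (10) and (E1), $n_0v\le9+o(1)$ and $vS_0=o(1)$. Hence $\hat\mu_0\le-2/5+o(1)<\tau$. The arm $x_0$ is rejected although its mean $0$ exceeds $\tau+\epsilon$. ∎

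## G Proof of Theorem 3

**Step 1: The instance.** Let $D=d-1$, use the basis $e_0,\dots,e_D$, and set

$$\theta=e_0,\qquad\epsilon=d^{-5},\qquad\tau=\kappa\epsilon,\qquad p=\frac{\sqrt D}{25\kappa},\qquad T=\Big\lfloor\frac p{20\epsilon^2}\Big\rfloor.$$

The arms are:

- the base arms $e_0/2+e_j/\sqrt p$ for $1\le j\le D$;
- $d^3$ *anchors*, which are distinct multiples of $e_0$ with coefficients in $[1/2,1]$;
- two *probes* $\frac{\gamma_a}{D\sqrt p}\sum_{j=1}^De_j$ for $a\in\{\star,\circ\}$, with $\gamma_\star=50\tau p$ and $\gamma_\circ=4\tau p$.

Probe $\star$ will be misclassified, and probe $\circ$ will keep the level from rising far enough to correct it.

All norms are at most one. The probes have mean $0$ and gap $(\kappa+1)\epsilon\le d^{-9/2}$, while all other gaps exceed $1/4$. Therefore

$$H=\frac{2+o(1)}{(\kappa+1)^2\epsilon^2},\qquad G=\frac{2+o(1)}{(\kappa+1)\epsilon^2}.$$

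Also $G/H\ge\min_i\Delta_i/\epsilon=\kappa+1$. These relations give $\kappa\le G/H\le2\kappa$ and $\sqrt d\,G/2000\le T\le d^{11}$.

Take $\omega=\omega_0$. The range of $\kappa$ ensures $\omega^{11}\le p\le\sqrt d$. Work on $\mathcal E$ and on the event (2) with $\delta=1/(2d)$.

**Step 2: The estimates.** At a time $t\ge K$, abbreviate $n_i$ and $S_i$ as before. Let $\zeta=\langle e_0,\hat\theta_t\rangle-1$ and $w_j=\langle e_j,\hat\theta_t\rangle/\sqrt p$, and let $\bar w$ be the average of $w_1,\dots,w_D$. Probe $a$ has estimated mean $\gamma_a\bar w$. The anchors and (2) give $|\zeta|\le2\beta d^{-3/2}=o(d^{-1/2})$.

Put

$$J=\sum_a\gamma_a^2n_a,\qquad N=\sum_a\gamma_aS_a,\qquad v=\frac1{D^2}\sum_{j=1}^D\frac1{n_j+p}\le\frac1{Dp}.$$

The normal equations read

$$(n_j+p)w_j=S_j-n_j\zeta/2-(J\bar w-N)/D.\tag{11}$$

The budget gives $J\le\gamma_\star^2T\le Dp/5$, so $Jv\le1/5$. By (E1), $|N|\le\omega\sqrt{2J}$, so $N/(Dp)=o(d^{-1/2})$. Dividing (11) by $n_j+p$ and averaging gives

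$$\bar w=f+o(d^{-1/2}),\qquad f:=\frac M{1+Jv}.\tag{12}$$

By (E1), $|S_j|/(n_j+p)\le\omega/\sqrt p=o(1)$, and the same bound holds for $|M|$. Substituting (12) back into (11), each base arm satisfies

$$\hat\Delta_j=\frac12+\frac{S_j}{n_j+p}+O(|M|)+o(d^{-1/2})=\frac12+O(\omega/\sqrt p).\tag{13}$$

Thus base arms and anchors have estimated gaps at least $1/4$. By (F2), each of them has at most $1+4\bar n$ pulls.

Call $t\in[K,T]$ *early* if $\bar n(t)\le3p$. The early times form an initial interval. At early times, (13) and the bound on the counts verify Lemma 4(a), so $M=O(\omega^2/p)$. Inserting this into (13) verifies Lemma 4(b). Hence, at all early times,

$$T_j(t)=\bar n(t)+o(p),\qquad pM(t)=\psi(\bar n(t)/p)+o(1),\qquad\psi(x)=\frac{4x^2}{(1+x)^3}.\tag{14}$$

The function $\psi$ increases on $[0,2]$.

**Step 3: Probe $\circ$ blocks the base arms.** We show by induction that $pf(t)\le1/4$ at all early times. At $t=K$, (13) gives $\bar n\le2$, so $pf=o(1)$ by (14).

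Suppose the claim holds at $t$ and that $t+1$ is early. Pulling an anchor or a probe leaves $M$ and $v$ unchanged and does not decrease $J$. In that case $f(t+1)\le\max\{f(t),0\}$.

Pulling a base arm changes $M$ by $O(\omega/(D\sqrt p))$ and $Jv$ by at most $1/D$. It therefore changes $f$ by $o(d^{-1/2})$. If such a pull violated the claim, then $f(t)=1/(4p)+o(d^{-1/2})$. Since $\tau p=\epsilon\sqrt D/25$, (12) would give

$$\hat\mu_\circ(t)=4\tau p\,\bar w=\tau+o(\epsilon),\qquad B_\circ(t)\le(1+o(1))\epsilon\sqrt T\le(1+o(1))\sqrt{p/20}.$$

On the other hand, $pM(t)\ge1/4-o(1)$. Since $\psi(x)\le4x^2$, (14) gives $\bar n(t)\ge(1/4-o(1))p$. By (13) and (14), every base arm then has index at least $(1/4-o(1))\sqrt p$. As $1/4>1/\sqrt{20}$, no base arm can be pulled in round $t+1$. This contradiction proves the claim.

**Step 4: The final level.** Suppose $t$ is the first time with $\bar n(t)\ge p$. Then $t>K$ and $t-1$ is early. The level increases at time $t$, so $\ell(t)\le B_1(t)$. By (13) and (14),

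$$\bar n(t)\le(1+o(1))(T_1(t-1)+1)\le(1+o(1))p.$$

Thus $t$ is early, and $pf(t)\ge\frac56\psi(1)-o(1)=\frac5{12}-o(1)$. This contradicts Step 3, so $\bar n(T)<p$.

By (F2), each probe has at most $1+\bar n/(4\epsilon^2)$ pulls. Counting all pulls gives

$$T\le\frac{\bar n(T)}{2\epsilon^2}+K(1+4p).$$

The last term is $o(T)$, so $\bar n(T)\ge(1/10-o(1))p$.

**Step 5: Conclusion.** By (12) and (14),

$$p\,\bar w(T)\ge\tfrac56\psi(1/10)-o(1)\ge\tfrac1{40}-o(1)>\tfrac1{50}.$$

Therefore $\hat\mu_\star(T)=50\tau p\,\bar w(T)>\tau$. Probe $\star$ is accepted although its mean $0$ is below $\tau-\epsilon$. This occurs on an event of probability at least $1-1/d$. ∎
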